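\documentclass[10pt]{article}
\usepackage[a4paper,margin=30mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\dK}{\delta_{\K}}
\newcommand{\hg}{\hat\gamma}
\newcommand{\hk}{\hat k}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ud}{\,\mathrm{d}}

\title{\bfseries Adaptive Hill estimation: a short proof and sharper guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The accuracy of the Hill estimator depends on the number $k$ of order statistics it uses. Lederer, Sabourin and Taheri proposed a data-driven choice of $k$, Extreme Adaptive Validation, and gave a finite-sample oracle inequality for it under regular variation alone. We give a short proof of that inequality, for the same rule and with the same constants and confidence level. The original argument relies on two concentration inequalities, and ours uses none. We compare the Hill estimates with a value slightly above the tail index, and we locate the random threshold with the Gamma quantiles that already define the rule. We also prove that these quantiles are monotone, which the original argument uses without proof. Our argument needs a weaker bias condition. As a consequence, under a von Mises condition with parameter $\rho$, the rule attains the optimal adaptive rate $(\log\log n/n)^{|\rho|/(1+2|\rho|)}$ on a geometric grid.
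\end{abstract}

\noindent\textbf{Keywords:} Hill estimator; Lepski's method; Oracle inequality; Regular variation

\section{Introduction}

Inference on a heavy tail is based on the largest observations of a sample. Let $X_{(1)}\ge\dots\ge X_{(n)}$ be the order statistics of $n$ independent draws from a distribution function $F$. The basic model is that $\bar F=1-F$ is regularly varying with tail index $\gamma>0$:
\begin{equation}\label{eq:rv}
\bar F(tx)/\bar F(t)\to x^{-1/\gamma}\quad\text{as }t\to\infty,\qquad x>0 .
\end{equation}
\citet{Hill} estimates $\gamma$ by
\begin{equation}\label{eq:hill}
\hg(k)=\frac1k\sum_{i=1}^k\log\bigl(X_{(i)}/X_{(k+1)}\bigr),\qquad 1\le k\le n-1 .
\end{equation}
The choice of $k$ trades variance against bias; see \citet{BD} for a survey. \citet{HW} and \citet{DK} give selection rules with asymptotic guarantees. Finite-sample guarantees are due to \citet{CK}, for another estimator, and to \citet{BT}. These four results all assume more than~\eqref{eq:rv}.

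\citet{LST}, henceforth LST, introduce the Extreme Adaptive Validation (EAV) rule, a variant of the method of \citet{Lepski}. Their main result, Corollary~1 of their paper, bounds its error by about three times the error bound of an oracle, assuming only~\eqref{eq:rv}. Their proof, the only one we know, passes through four lemmas, a proposition and two theorems. Much of it serves to bring the error of $\hg(k)$ into the form `$\gamma$ times a known deviation term, plus a monotone bias'. This takes two concentration inequalities: a sub-Gamma bound \citep[Chapter~2]{BLM} for a random factor in the bias, and a bound on uniform order statistics \citep[Lemma~3.1.1]{Reiss} for the random threshold.

The purpose of this paper is to show that both can be dropped. Two observations are responsible.
\begin{enumerate}
\item The EAV test does not involve $\gamma$, so it can be checked around any centre. Around a suitable centre $\gamma+b$, the fluctuating part of the bias merges with the deviation term and needs no separate bound.
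\item The rule only considers values of $k$ at which a certain Gamma quantile is below $1/2$. That restriction already places the threshold above the $(1-4k/n)$-quantile with the required probability.
\end{enumerate}
What remains is one deterministic proposition, R\'enyi's representation and a union bound. Both proofs also need the Gamma quantiles to be non-increasing in $k$. LST use this without proof, and we prove it in the Appendix. Their bias function contains a misprint, a missing logarithm, which has to be corrected for their statement to hold (Remark~\ref{rem:log}).

The other ingredients are known. Bracketing the Hill estimator between affine functions of a Gamma variable is the classical route to its consistency (\citealp{Mason}; \citealp[Theorem~3.2.2]{dHF}). A recent finite-sample form is Lemma~2 of \citet{GPZ}, who control the threshold by a Chernoff bound and do not treat the choice of $k$. The pairwise comparisons in Proposition~\ref{prop:det} are Lepski's argument, in the form used by LST.

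Section~\ref{sec:av} recalls the rule and gives the deterministic step. Section~\ref{sec:hill} completes the proof of the main result. Section~\ref{sec:second}, which that proof does not use, derives the optimal adaptive rate. The Appendix treats the Gamma quantiles and contains two complements.

\section{Adaptive validation}\label{sec:av}

In this section $\hg$ may be any family of estimators of $\gamma$.

\subsection{The EAV rule}

Fix a grid $\K\subset\{1,\dots,n-1\}$, a positive non-increasing sequence $V(1),V(2),\dots$, and an integer $k_0$ with $V(k_0)<1/2$. Call $k\in\K$ \emph{accepted} if $k\ge k_0$ and
\begin{equation}\label{eq:test}
|\hg(k)-\hg(j)|\le\frac{\hg(k)}{1-2V(k)}\bigl(V(j)+3V(k)\bigr)
\qquad\text{for all }j\in\K,\ j\le k .
\end{equation}
An index at which the estimator is undefined is not accepted. The EAV index $\hk$ is the largest accepted index, and is arbitrary if there is none.

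\subsection{A deterministic guarantee for EAV}

\begin{proposition}[Error bounds by recentring]\label{prop:det}
Let $k\in\K$, $k\ge k_0$ and $v=V(k)$. Suppose that $a,b\ge0$ satisfy $a+2b\le\gamma v$ and
\begin{equation}\label{eq:hyp}
|\hg(j)-\gamma|\le(\gamma+b)V(j)+a+b\qquad\text{for all }j\in\K,\ j\le k .
\end{equation}
Then $\hk\ge k$, and
\begin{align}
|\hg(\hk)-\gamma|&\le\Bigl(\frac{4\hg(\hk)}{1-2V(\hk)}+2\gamma\Bigr)v,\label{eq:b1}\\
|\hg(\hk)-\gamma|&\le\frac{6\gamma v}{1-6v}\qquad\text{if }v<1/6.\label{eq:b2}
\end{align}
\end{proposition}

\begin{proof}
Put $g=\gamma+b$. For $j\in\K$ with $j\le k$,
\[
|\hg(j)-g|\le gV(j)+a+2b\le g\bigl(V(j)+v\bigr).
\]
In particular $|\hg(k)-g|\le2gv$. Hence $|\hg(k)-\hg(j)|\le g(V(j)+3v)$ and $g\le\hg(k)/(1-2v)$, so $k$ is accepted. Thus $\hk\ge k$ and $V(\hk)\le v$.

The test~\eqref{eq:test} for the pair $(\hk,k)$ now shows that $\hg(\hk)\ge0$ and $|\hg(\hk)-\hg(k)|\le4v\,\hg(\hk)/(1-2V(\hk))$. By~\eqref{eq:hyp}, $|\hg(k)-\gamma|\le\gamma v+a+2b\le2\gamma v$. Adding the two gives~\eqref{eq:b1}. With $\Delta=|\hg(\hk)-\gamma|$, it follows that $(1-2v)\Delta\le4v(\gamma+\Delta)+2\gamma v$, which is~\eqref{eq:b2}.
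\end{proof}

\begin{remark}[Sequential implementation]
LST also describe an algorithm that scans the grid upwards from $k_0$ and returns the last index before the first rejection. The hypotheses of Proposition~\ref{prop:det} at $k$ imply those at every grid point in $[k_0,k]$, so all these points are accepted. The algorithm therefore returns an accepted index no smaller than $k$, and all our bounds apply to it.
\end{remark}

\section{Error bounds for the Hill estimator}\label{sec:hill}

From now on $\hg$ is the Hill estimator. Let $\G(k,k)$ be the law of the mean of $k$ independent unit exponentials. For $\delta\in(0,1)$, let $V(k,\delta)$ be the $(1-\delta/2)$-quantile of $|Z-1|$, where $Z\sim\G(k,k)$. It is non-increasing in $k$ (Lemma~\ref{lem:mono} in the Appendix). As in LST, the rule is run with
\[
V(k)=V(k,\dK),\qquad\dK=\delta/|\K| .
\]

\subsection{R\'enyi representation of the estimator and of the threshold}

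Let $Q(x)=F^{\leftarrow}(1-1/x)$ for $x>1$. We may assume that $X_i=Q(Y_i)$, where the $Y_i>1$ are independent with $\PP(Y_i>x)=1/x$. Then $X_{(i)}=Q(Y_{(i)})$.

We use one classical fact \citep{Renyi}. If $W_{(1)}\ge\dots\ge W_{(n)}$ are the order statistics of $n$ independent unit exponentials and $W_{(n+1)}=0$, then the variables $i(W_{(i)}-W_{(i+1)})$, $1\le i\le n$, are independent unit exponentials.

\begin{lemma}[Two Gamma variables]\label{lem:renyi}
For $1\le k\le n-1$,
\[
Z_k:=\frac1k\sum_{i=1}^k\log\frac{Y_{(i)}}{Y_{(k+1)}}\sim\G(k,k),
\qquad\text{and}\qquad
\frac{n}{Y_{(k+1)}}<k+(k+1)Z'_{k+1}
\]
for a variable $Z'_{k+1}\sim\G(k+1,k+1)$.
\end{lemma}

\begin{proof}
The $\log Y_i$ are unit exponentials and $kZ_k=\sum_{i\le k}i(\log Y_{(i)}-\log Y_{(i+1)})$, which gives the first claim. The variables $W_i=-\log(1-1/Y_i)\ge1/Y_i$ are also unit exponentials, ranked in the opposite order. Therefore
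\[
\frac{n-k}{Y_{(k+1)}}\le(n-k)W_{(n-k)}\le\sum_{i=n-k}^n i\bigl(W_{(i)}-W_{(i+1)}\bigr)=:(k+1)Z'_{k+1}.
\]
Add $k/Y_{(k+1)}<k$.
\end{proof}

\subsection{Main result}

The distribution enters only through an inequality of Potter type.

\begin{condition}[Potter bound with constants $a,b\ge0$ above the level $t$]\label{cond:potter}
For all $y\ge x>\max(t,1)$, we have $Q(x)>0$ and
\[
\Bigl|\log\frac{Q(y)}{Q(x)}-\gamma\log\frac yx\Bigr|\le a+b\log\frac yx .
\]
\end{condition}

\begin{theorem}[Guarantees under a Potter bound]\label{thm:main}
Let $k\in\K$, $k\ge k_0$ and $v=V(k,\dK)$. Suppose that Condition~\ref{cond:potter} holds above $n/(4k)$ with $a+2b\le\gamma v$. Then, with probability at least $1-\delta$, we have $\hk\ge k$ and the bounds \eqref{eq:b1} and~\eqref{eq:b2} hold.
\end{theorem}

\begin{proof}
By the definition of $V$, outside an event of probability at most $(|\K|+1)\dK/2\le\delta$,
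\[
|Z_j-1|\le V(j)\quad\text{for all }j\in\K,\qquad|Z'_{k+1}-1|\le V(k+1)<1/2 .
\]
Lemma~\ref{lem:renyi} then gives $n/Y_{(k+1)}<k+\frac32(k+1)\le4k$. So for $j\in\K$ with $j\le k$, Condition~\ref{cond:potter} applies to $x=Y_{(j+1)}$ and $y=Y_{(i)}$, $i\le j$. Averaging over $i$ yields
\begin{equation}\label{eq:sandwich}
|\hg(j)-\gamma Z_j|\le a+bZ_j .
\end{equation}
Since $|Z_j-1|\le V(j)$, this implies~\eqref{eq:hyp}, and Proposition~\ref{prop:det} applies.
\end{proof}

The result of LST is a special case, and we now recall the notation needed to state it. Under~\eqref{eq:rv}, $Q$ has a Karamata representation \citep[Theorems~1.3.1 and~1.5.12]{BGT}:
\begin{equation}\label{eq:karamata}
Q(x)=x^\gamma c(x)\exp\int_{t_0}^x\frac{\eta(u)}u\ud u\quad(x\ge t_0),\qquad c(x)\to A\in(0,\infty),\quad\eta(x)\to0 .
\end{equation}
Fix any such representation and put
\[
\bar a(t)=\sup_{x\ge t}|\log(c(x)/A)|,\qquad\bar b(t)=\sup_{x\ge t}|\eta(x)| .
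\]
Both are read as $+\infty$ if $\max(t,1)<t_0$, since the representation says nothing below $t_0$. The bias function of LST is
\begin{equation}\label{eq:B}
B(k,n,\delta)=2\bar a(\tau)+M\,\bar b(\tau),\qquad\tau=\frac n{(k+1)(1+R)},
\end{equation}
where $M=1+\sqrt{2\log(4/\delta)}+\log(4/\delta)$ and $R=\sqrt{3\log(2/\delta)}+3\log(2/\delta)$. Their oracle is
\[
k^*=\max\{k\in\K:B(k,n,\dK)\le\gamma V(k,\dK)\}.
\]
They assume a `sufficiently wide grid' and `$n\ge n_0(\delta)$', which ensure that $k^*$ exists and that $k^*\ge k_0$.

\begin{corollary}[Main result of LST]\label{cor:main}
Assume~\eqref{eq:rv}, and suppose that $k^*$ exists and $k^*\ge k_0$. With probability at least $1-\delta$, the bounds \eqref{eq:b1} and~\eqref{eq:b2} hold with $v=V(k^*,\dK)$.
\end{corollary}

\begin{proof}
Evaluate~\eqref{eq:B} at $(k^*,n,\dK)$. Taking logarithms in~\eqref{eq:karamata} gives Condition~\ref{cond:potter} above $\tau$ with $a=2\bar a(\tau)$ and $b=\bar b(\tau)$. Since $R>3$, we have $\tau\le n/(4k^*)$. Since $M>2$, we have $a+2b\le B(k^*,n,\dK)\le\gamma v$. Apply Theorem~\ref{thm:main}.
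\end{proof}

\begin{remark}[The logarithm in $\bar a$]\label{rem:log}
LST print $|c(x)-A|$ where we write $|\log(c(x)/A)|$; the logarithm is lost in their display~(3.4). The printed quantity changes with the unit of measurement, whereas the Hill estimator does not, and Appendix~\ref{app:log} shows that the statement is false without the correction. The two definitions agree when $c$ is constant. When $c\ge1$ the printed one is the larger, so the proof above covers it as well.
\end{remark}

\section{Optimal rate under second order conditions}\label{sec:second}

The factors $M$ and $R$ in~\eqref{eq:B} come from the two concentration inequalities, and at the level $\dK$ they grow like $\log(|\K|/\delta)$. Theorem~\ref{thm:main} has absolute constants in their place. This improves the rate of convergence under the following condition.

\begin{condition}[Polynomial decay]\label{cond:poly}
There are $D>0$, $\rho<0$ and $t_0\ge1$ such that, for each $t\ge t_0$, Condition~\ref{cond:potter} holds above $t$ with $a+2b\le Dt^\rho$.
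\end{condition}

The von Mises condition of LST and \citet{BT} asks that $c$ be constant in~\eqref{eq:karamata} and that $\bar b(t)\le Ct^\rho$. It implies Condition~\ref{cond:poly} with $a=0$ and $D=2C$. Condition~\ref{cond:poly} also holds, with $b=0$, whenever $Q(t)=At^\gamma(1+O(t^\rho))$.

To obtain a rate we need the size of $V$. The next lemma is proved in Appendix~\ref{app:size}. Its upper bound is standard, and its lower bound is an explicit counterpart of Lemma~5 of LST.

\begin{lemma}[Size of the Gamma quantiles]\label{lem:size}
For $k\ge1$, $\delta\in(0,1)$ and $\ell=\log(4/\delta)$,
\[
\tfrac18\sqrt{\ell/k}\le V(k,\delta)\le\sqrt{2\ell/k}+\ell/k .
\]
\end{lemma}

\begin{theorem}[Explicit error bound for $\hk$]\label{thm:rate}
Assume Condition~\ref{cond:poly}, and put $r=|\rho|$,
\[
\ell=\log\frac{4|\K|}\delta,\qquad
\varepsilon=\Bigl(\frac{8D}\gamma\Bigr)^{\frac1{1+2r}}\Bigl(\frac{4\ell}n\Bigr)^{\frac r{1+2r}},\qquad
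\kappa=\frac\ell{\varepsilon^2}.
\]
Suppose that $n\ge4\kappa t_0$ and that, for some $\beta\ge1$ with $\sqrt\beta\,\varepsilon\le1/18$, the grid has a point $k\ge k_0$ in $[\kappa/\beta,\kappa]$. Then, with probability at least $1-\delta$,
\[
|\hg(\hk)-\gamma|\le18\gamma\sqrt\beta\,\varepsilon .
\]
\end{theorem}

\begin{proof}
Since $n/(4k)\ge t_0$, Condition~\ref{cond:potter} holds above $n/(4k)$ with
\[
a+2b\le D(4\kappa/n)^r=\gamma\varepsilon/8\le(\gamma/8)\sqrt{\ell/k}\le\gamma V(k,\dK),
\]
by Lemma~\ref{lem:size}. The same lemma and $\sqrt{\ell/k}\le\sqrt\beta\,\varepsilon\le1/18$ give $v=V(k,\dK)\le\frac32\sqrt\beta\,\varepsilon\le1/12$. By Theorem~\ref{thm:main}, the error is at most $12\gamma v$ with probability at least $1-\delta$.
\end{proof}

\begin{remark}[Geometric grids and minimax optimality]
Fix $\delta$ and $\theta>1$. Let $\K$ consist of the integers $\lfloor\theta^m\rfloor\le n-1$, $m\ge0$, and take $k_0=O(\ell)$, as Lemma~\ref{lem:size} allows. Then $\ell=\log\log n+O(1)$, $\kappa/\ell\to\infty$ and $\kappa/n\to0$. Theorem~\ref{thm:rate} thus applies with $\beta=2\theta$ for all large $n$, and gives the rate
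\[
(\log\log n/n)^{|\rho|/(1+2|\rho|)} .
\]
This is the order of the lower bounds for adaptive estimators in \citet{CK} and \citet[Theorem~2.9]{BT}, which those authors attain with other procedures. The rate stated by LST for EAV is larger by the factor $(\log\log n)^{1/(2+4|\rho|)}$.
\end{remark}

\section{Discussion}

The bias in~\eqref{eq:sandwich} contains the term $bZ_j$, whose bound $b(1+V(j))$ is largest at \emph{small} $j$. To obtain a bias function that increases with $j$, LST replace it by a bound on its worst case. The EAV test makes this unnecessary, because it estimates its own scale and so accommodates deviations of size $(\gamma+b)V(j)$. Proposition~\ref{prop:det} uses nothing specific to the Hill estimator, and it applies to any estimator whose error has the form~\eqref{eq:hyp}. We have not changed the rule, so the numerical results of LST describe the estimator studied here. The constants in Section~\ref{sec:second} have not been optimized.

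\appendix

\section{Appendix 1 (Proofs)}

Write $p_k(s)=s^ke^{-s}/k!$ for $s>0$. Then $kZ_k$ has density $p_{k-1}$, where $Z_k\sim\G(k,k)$. For $k\ge1$, the function $p_k$ is maximal at $k$ and $p_k'=p_{k-1}-p_k$.

\subsection{Monotonicity of the Gamma quantiles}

The integration by parts below is standard; \citet[Section~2.1]{SHS} use it to compare the lower tails.

\begin{lemma}[Monotonicity of $V$]\label{lem:mono}
For $k\ge1$ and $\delta\in(0,1)$, we have $V(k+1,\delta)\le V(k,\delta)$.
\end{lemma}

\begin{proof}
We have $\PP(|kZ_k-k|\le1/2)<1/2$. Indeed, this probability is $e^{-1/2}-e^{-3/2}$ for $k=1$, and for $k\ge2$ convolution gives $p_{k-1}\le\max p_1=1/e$. Hence $V(k,\delta)\ge1/(2k)$. It therefore suffices to show that $H(y)=\PP(Z_{k+1}\le y)-\PP(Z_k\le y)$ is non-positive for $0<y\le1$ and non-negative for $y\ge1+1/(2k)$.

From $p_k'=p_{k-1}-p_k$,
\[
H(y)=\int_{ky}^{(k+1)y}p_k(s)\ud s-p_k(ky)=\int_{ky}^{(k+1)y}p_{k-1}(s)\ud s-p_k\bigl((k+1)y\bigr).
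\]
The first form gives $H(1)\le0$. Substituting $s=(k+1-u)y$ in the second shows that $H(y)$ has the sign of $I(y)-1$, where
\[
I(y)=q\int_0^1(1-u+uq)^{k-1}e^{uy}\ud u,\qquad q=\frac k{k+1}.
\]
Since $I$ is increasing, $H\le0$ on $(0,1]$. Next, $1-u+uq\ge q^u$ and Jensen's inequality give $I(y)\ge(q^{k+1}e^y)^{1/2}$. This is at least $1$ for $y\ge1+1/(2k)$, because $\log(1/q)=\int_k^{k+1}\ud s/s\le\frac12\bigl(\frac1k+\frac1{k+1}\bigr)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:size}}\label{app:size}

By Chernoff's bound, each of $\PP(Z_k>1+x)$ and $\PP(Z_k<1-x)$ is at most $e^{-k(x-\log(1+x))}$ for $x>0$. Take $x=w+w^2/2$ with $w=\sqrt{2\ell/k}$. Then $\log(1+x)\le w$, so each probability is at most $e^{-\ell}=\delta/4$. This proves the upper bound.

For the lower bound, put $s=\sqrt k\,V(k,\delta)$ and let $h$ be the density of $\sqrt k(Z_k-1)$. We use Stirling's bounds $\sqrt{2\pi}\le m!\,e^mm^{-m-1/2}\le e$, $m\ge1$. First, $h\le1$: this is clear for $k=1$, and otherwise $h\le\sqrt k\,p_{k-1}(k-1)\le\sqrt{k/(2\pi(k-1))}$. Hence $2s\ge1-\delta/2$ and $s\ge1/4$. Second, for $z\ge0$, the inequalities $x-x^2/2\le\log(1+x)\le x$ give
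\[
h(z)=\frac{k^{k+1/2}e^{-k}}{k!}\Bigl(1+\frac z{\sqrt k}\Bigr)^{k-1}e^{-z\sqrt k}\ge e^{-1-z-z^2/2}.
\]
Therefore $\delta/2\ge\int_s^{s+1}h(z)\ud z\ge e^{-5/2-2s-s^2/2}$. With $s\ge1/4$, we obtain $\ell\le3.2+2s+s^2/2\le64s^2$. \qed

\section{Appendix 2 (Complements)}

\subsection{The intermediate theorems of LST}

Our proof bypasses the two theorems from which LST deduce their main result, but both follow from the arguments above.

Their Theorem~1 gives \eqref{eq:b1} and~\eqref{eq:b2} at the oracle index for any estimator such that, for each $j$, $|\hg(j)-\gamma|\le\gamma V(j)+B(j)$ with probability at least $1-\dK$, where $B$ is non-decreasing. After a union bound, this is Proposition~\ref{prop:det} with $k=k^*$, $a=B(k^*)$ and $b=0$.

Their Theorem~2 states that, for each $k\le n-1$, the Hill estimator satisfies $|\hg(k)-\gamma|\le\gamma V(k,\delta)+B(k,n,\delta)$ with probability at least $1-\delta$. With that probability, $|Z_k-1|\le V(k,\delta)$ and $|Z'_{k+1}-1|\le V(k+1,\delta)$. Put $L=\log(2/\delta)$, so that $1\le\log(4/\delta)\le2L$. Lemma~\ref{lem:size} gives $Z_k\le M$ and $Z'_{k+1}\le1+\sqrt{2L}+L\le R$. Then $Y_{(k+1)}>\tau$ by Lemma~\ref{lem:renyi}, and the claim follows from~\eqref{eq:sandwich} with $j=k$, $a=2\bar a(\tau)$ and $b=\bar b(\tau)$.

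\subsection{Counter-example without the logarithm}\label{app:log}

Take $\delta=1/2$ and $\K=\{k_1,k_2\}$, with $k_0=k_1<k_2<n$ and $V(k_2)<V(k_1)\le1/20$. Choose $A$ with $V(k_2)<2A<V(k_1)$, and let $Q(x)=Ax\min(x/T,1)$. Then~\eqref{eq:karamata} holds with $\gamma=1$, $\eta=0$ and $c(x)=A\min(x/T,1)$.

If $\bar a(t)$ is taken to be $\sup_{x\ge t}|c(x)-A|$, then $B\to2A$ at both grid points as $T\to\infty$. For large $T$ the hypotheses of LST hold with $k^*=k_1$, and~\eqref{eq:b2} would bound the error by $3/7$ with probability at least $1/2$. However, with probability at least $3/4-n/T$, all $Y_i\le T$ and $Z_{k_1},Z_{k_2}\ge19/20$. On that event $\hg(j)=2Z_j\ge1.9$ at both grid points, so the error is at least $0.9$.

\end{document}
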